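# The Order of Marginal Information Needed for Robust Stability in Network Newsvendor Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider retailers that share inventory over a transshipment network and have demands in $[0,1]$. They know the joint demand distribution of every group of at most $k$ of them, and nothing more. How large must $k$ be for some payoff distribution to be nearly stable under every distribution consistent with this knowledge? We measure instability per retailer in two ways: for fixed profit shares against coalitions that order robustly, and for arbitrary contracts against coalitions that know the true distribution.

For both measures, the worst case over networks of maximum degree $\Delta\to\infty$ tends to zero if and only if $\log k/\log\Delta\to\infty$. With $N$ retailers and no degree restriction, the worst case stays above a positive constant for $k$ as large as $2^{(\log N)^\alpha}$, where $\alpha>0$ is a small absolute constant. The proof rests on a gap amplification method for bipartite matching. It also gives a superpolylogarithmic lower bound for adaptive tolerant monotonicity testing on general posets.

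## 1 Introduction

Retailers can raise their expected profit by sending unsold stock to one another. Such an arrangement lasts only if the profit is divided so that no group prefers to leave. When the joint demand distribution is known, a division of this kind, called a core allocation, always exists. This holds for a single pool of inventory [15] and for networks with shipping costs [6, 18].

Knowledge of the whole joint distribution is a strong requirement. Doan and Nguyen [9] replace it with knowledge of some multivariate marginals, and look for profit shares that are stable under all consistent distributions. They find that their *robust core* can be empty. They measure the failure by the *robust least core value* and examine numerically how it changes when larger groups of retailers know their joint demand. In a later version [10], a departing coalition may also choose the order that suits the true distribution. Their work raises a basic question: *how much of the dependence between demands must be known before cooperation can be made nearly stable?*

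For a single pool with bounded demands, marginals of a fixed order are enough for any prescribed accuracy, however many retailers there are (Example 1). We show that this fails on general networks, where no polylogarithmic order is enough. Against informed coalitions, replacing shares by more elaborate contracts does not help. We also identify the order that is needed in terms of the degree of the network.

Optimization with overlapping marginals is studied in [8]. The question of what marginals of order $k$ determine goes back at least to approximate inclusion–exclusion [14], and is dual to polynomial approximation [4, 5]. The closest results on matching concern local algorithms. Those of [21] estimate the matching number within $\varepsilon$ per vertex with about $\Delta^{O(1/\varepsilon^2)}$ queries, and a lower bound $\Delta^{\Omega(1/\varepsilon)}$ is proved in [3] for a range of degrees. That lower bound hides the graph from a query algorithm. Here the network is public, only the demands vary, and the marginals have to agree exactly.

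Several of our tools are borrowed. The upper bound uses the zeros of the matching polynomial [13] and their power sums, in the manner of [1, 16]. The lower bounds use block composition of indistinguishable distributions [5] and a variant of the dual polynomial of [19]. Alternating composition with amplification follows the pattern of Dinur [7]. The new step is to make these operations act on matchings while keeping a constant fraction of the retailers in play.

### Contributions and paper outline

Throughout, demands lie in $[0,1]$ and instability is measured per retailer.

1. Section 2 defines the games and the two measures of instability.
2. Section 3 shows that both measures are at most $80\log\Delta/\log k$ on networks of degree at most $\Delta$ (Theorem 1).
3. Section 4 develops the amplification method.
4. Section 5 shows that no order polynomial in $\Delta$ makes the worst-case instability vanish (Theorem 2), and that order $2^{(\log N)^\alpha}$ does not either (Theorem 3). It also gives the consequence for monotonicity testing.

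## 2 Stochastic Network Newsvendor Games

### 2.1 Definitions

Let $\mathcal N=\{1,\dots,N\}$ be the retailers, with demands $d\in[0,1]^N$, unit ordering cost $c$ and selling price $p>c>0$. A *link* $(i,j)$ allows stock of $i$ to serve demand of $j$ at unit cost $t_{ij}\in[0,p]$. Each retailer has a free link to itself. The *degree* of the network is the largest number of other retailers linked to one retailer, in either direction. We write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$, and logarithms are natural.

A coalition $\mathcal S$ that has ordered $y\in\mathbb R_+^{\mathcal S}$ earns the revenue

$$F_{\mathcal S}(y,d)=\max\Big\{\sum_{i,j}(p-t_{ij})f_{ij}\;:\;\sum_j f_{ij}\le y_i,\ \sum_i f_{ij}\le d_j,\ f\ge0\Big\},$$

where $f$ is supported on the links within $\mathcal S$. For a demand distribution $P$, let

$$u_P(\mathcal S,y)=\mathbb E_PF_{\mathcal S}(y,d)-c\,y(\mathcal S),\qquad v_P(\mathcal S)=\max_y u_P(\mathcal S,y).$$

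A game *with marginals of order $k\ge2$* has an ambiguity set $\mathcal P$. It consists of all distributions that agree with a given one on every set of at most $k$ retailers. As in [9], each coalition has a robust order

$$y^*(\mathcal S)\in\arg\max_y\inf_{P\in\mathcal P}u_P(\mathcal S,y).$$

Below, $P$ ranges over $\mathcal P$ and $\mathcal S$ over the non-empty proper coalitions.

**Definition 1.** The *instability of shares* is

$$\epsilon_1=\frac1{pN}\inf_{z:\,z(\mathcal N)=1}\ \sup_{P,\mathcal S}\big[u_P(\mathcal S,y^*(\mathcal S))-z(\mathcal S)\,u_P(\mathcal N,y^*(\mathcal N))\big]^+.$$

This is the robust least core value of [9], except that they divide by the profit of the grand coalition instead of $pN$. If that profit is always at least $\kappa pN>0$, their value lies between $\epsilon_1$ and $\epsilon_1/\kappa$.

**Definition 2.** A *contract* is an order $y$ together with bounded measurable payments $x_i(d)$ that sum to $F_{\mathcal N}(y,d)-c\,y(\mathcal N)$. The *instability of contracts* is

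$$\epsilon_2=\frac1{pN}\inf_{y,x}\ \sup_{P,\mathcal S}\big[v_P(\mathcal S)-\mathbb E_P\,x(\mathcal S)\big]^+.$$

In either definition, the quantity in brackets is the *excess* of $\mathcal S$.

### 2.2 A Sufficient Condition for Near Stability

**Proposition 1.** *Suppose that $|u_P(\mathcal S,y)-u_Q(\mathcal S,y)|\le\delta pN$ for all $P,Q\in\mathcal P$, all $\mathcal S\subseteq\mathcal N$ and all $y$. Then there are shares $z\ge0$, summing to one, such that*

$$v_P(\mathcal S)-z(\mathcal S)\,u_P(\mathcal N,y^*(\mathcal N))\le2\delta pN\quad\text{for all }P,\mathcal S.$$

*In particular, $\epsilon_1,\epsilon_2\le2\delta$.*

**Proof.** Fix $Q\in\mathcal P$. Adding up the optimal orders and shipments of coalitions with balanced weights gives a feasible plan for $\mathcal N$. Hence $v_Q$ is balanced and has a core allocation [17]. This allocation is non-negative, so we can write it as $v_Q(\mathcal N)z$ with $z\ge0$ and $z(\mathcal N)=1$.

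For every $P$ we have $v_P(\mathcal S)\le z(\mathcal S)v_Q(\mathcal N)+\delta pN$. Comparing $y^*(\mathcal N)$ with the order that is optimal under $Q$ gives $u_P(\mathcal N,y^*(\mathcal N))\ge v_Q(\mathcal N)-\delta pN$. The claim follows from these two inequalities. $\square$

**Example 1.** If all links are present and free, then $F_{\mathcal S}=p\min\{y(\mathcal S),d(\mathcal S)\}$. This is the single pool of [9]. Replace $d(\mathcal S)$ by $|\mathcal S|$ times the average demand of $k$ members drawn with replacement. The expected error is at most $pN/(2\sqrt k)$, and the expectation of the new expression is the same throughout $\mathcal P$. Thus $\epsilon_1,\epsilon_2\le2/\sqrt k$ for every $N$.

## 3 Stability on Networks of Bounded Degree

We use the following theorem of Heilmann and Lieb [13]. Let a graph have non-negative edge weights, with total weight at most $W$ at each vertex. Let $e_l$ be the sum, over matchings with $l$ edges, of the product of their weights. Then

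$$\sum_l e_l\,\xi^l=\prod_j(1+\theta_j\xi)\quad\text{with all }\theta_j\in(0,4W].\tag{1}$$

**Theorem 1.** *Every game with marginals of order $k\ge2$ on a network of degree at most $\Delta$, where $\Delta\ge2$, satisfies*

$$\epsilon_1,\ \epsilon_2\le80\,\frac{\log\Delta}{\log k}.$$

**Proof.** We verify the hypothesis of Proposition 1 with $\delta=40\log\Delta/\log k$. Since $0\le F_{\mathcal S}\le pN$, we may assume $k\ge\Delta^{20}$. Put

$$B=\Delta+1,\qquad \lambda=\frac{\sqrt k}{2B^2}\ge k^{1/4}.$$

Fix $\mathcal S$ and $y$. Stock above $B$ at one retailer is never sold, so in comparing revenues we may assume $y_i\le B$.

For an integer $m$, form a bipartite graph with $\lfloor my_i\rfloor$ copies of stock $i$ and $\lfloor md_j\rfloor$ copies of demand $j$, for $i,j\in\mathcal S$. For each link $(i,j)$, join all corresponding copies. Give these edges the *value* $w_{ij}=1-t_{ij}/p$ and the *weight* $\lambda^{w_{ij}}/m$. Let $M(d)$ be the largest total value of a matching. Integrality of the transportation problem gives

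$$|F_{\mathcal S}/p-M/m|\le 2N/m.$$

Let $Z=\sum_l e_l$. We claim that

$$\lambda^Me^{-2mN}\le Z\le\lambda^M(1+B^2)^{mN}.\tag{2}$$

For the upper bound, each of the at most $mN$ demand copies is either unmatched or matched to one of at most $mB^2$ stock copies, and each edge carries a factor $1/m$. For the lower bound, take an optimal basic solution. It is integral and uses at most $2N$ links. A link carrying $f$ units can be realized in $f!$ ways on fixed copies, and $f!/m^f\ge e^{-m}$.

Now (1) holds with $W=\lambda B^2$, so $4W=2\sqrt k$, and there are at most $mN$ factors. Let $q$ be the Bernstein polynomial of degree $k$ for $\log(1+\theta)$ on $[0,2\sqrt k]$. This function is 1-Lipschitz, so $q$ has error at most $1$. Also $q(0)=0$. Put $\Phi(d)=\sum_jq(\theta_j)$. Then $|\Phi-\log Z|\le mN$, and (2) gives

$$-3mN\le\Phi-M\log\lambda\le\big(1+\log(1+B^2)\big)mN.\tag{3}$$

The presence of a given $l$-edge matching depends on at most $l$ demands. Hence $e_l$ is a finite sum of bounded functions of at most $l$ demands each. By Newton's identities, $\sum_j\theta_j^l$ is a fixed linear combination of products $e_{l_1}\cdots e_{l_s}$ with $l_1+\dots+l_s=l$. It follows that $\Phi$ is a finite sum of bounded functions of at most $k$ demands each. Thus $\mathbb E_P\Phi=\mathbb E_Q\Phi$ for all $P,Q\in\mathcal P$.

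Using (3) and letting $m\to\infty$, we obtain

$$|u_P(\mathcal S,y)-u_Q(\mathcal S,y)|\le pN\,\frac{4+\log(1+B^2)}{\log\lambda}\le40\,pN\,\frac{\log\Delta}{\log k}.\qquad\square$$

## 4 Indistinguishable Demand Distributions

### 4.1 From Matchings to Games

**Definition 3.** A *pair* consists of a bipartite graph $G$ on $V=L\cup R$ and two distributions, called *states* $0$ and $1$, for a random set $X\subseteq V$ of *active* vertices. Its *size* is $n=|V|$, and its *degree* is the maximum degree of $G$. Let $\nu$ be the size of a maximum matching in $G[X]$.

- The pair has *resistance* $r\ge2$ if the two distributions agree on every set of fewer than $r$ vertices.
- It has *gap* $\gamma>0$ if $\mathbb E_1\nu-\mathbb E_0\nu\ge\gamma n$.
- Its *density* is $\rho=\mathbb E|X|/n$.

All our pairs have resistance at least $2$, so the density does not depend on the state. By König's theorem, $\nu$ is also the size of a minimum vertex cover of $G[X]$. A disjoint union of independent copies of a pair, all in the same state, has the same resistance and gap.

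**Proposition 2.** *Suppose a pair has size $n$, degree $\Delta$, gap $\gamma$ and resistance $r>k\ge2$. Let $g=\lceil16/\gamma^2\rceil$. For each $i\in\{1,2\}$ there is a game with marginals of order $k$, at most $4gn$ retailers and degree at most $\Delta+g$, such that $\epsilon_i\ge\gamma/64$. If isolated retailers with zero demand are added to reach $N$ retailers, then $\epsilon_i\ge\gamma n/(64N)$.*

**Proof.** Set $c=p/2$. A *block* has one retailer for each vertex of $G$, and a free link from left to right for each edge. A left retailer has demand $0$ if it is active and $1$ otherwise. A right retailer has demand $1$ if it is active and $0$ otherwise.

Let $y^0$ equal $1$ at left retailers and $0$ everywhere else. With this order a block sells $|L\setminus X|+\nu$ units. For any order $y$, write $Y_+=\sum_j(y_j-y_j^0)^+$ and $Y_-=\sum_j(y_j^0-y_j)^+$.

*Shares.* Take two blocks and one isolated signal retailer. With probability $2/3$, the signal has demand $0$ and no vertex is active. Otherwise the signal has demand $1$, and the blocks are drawn independently in states $(1,0)$. Using states $(0,1)$ instead gives a second distribution with the same marginals of order $k$.

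Under every $P\in\mathcal P$, the bivariate marginals force all vertices to be inactive when the signal is $0$. In that event, replacing $y^0$ by $y$ loses $Y_-$ sales. In the other event it gains at most $Y_+$. For every coalition, therefore,

$$u_P(\mathcal S,y)-u_P(\mathcal S,y^0)\le-\tfrac{2p}3Y_-+\tfrac p3Y_+-\tfrac p2(Y_+-Y_-)=-\tfrac p6(Y_++Y_-).$$

So $y^0$ is the unique robust order of every coalition.

Partition $\mathcal N$ into coalitions $\mathcal A$ and $\mathcal B$ containing one block each. Let $\pi_b$ be the expected profit of a block with state $b$, so that $\pi_1-\pi_0\ge p\gamma n/3$. The grand coalition earns $\pi_0+\pi_1$ under both distributions. For any shares, the excess of $\mathcal A$ under the first distribution and that of $\mathcal B$ under the second sum to $\pi_1-\pi_0$. One of them is thus at least $p\gamma n/6$. The game has $2n+1$ retailers.

*Contracts.* First replace $X$ by the empty set with probability $1/2$. The pair now has gap $\gamma/2$, and each vertex is inactive with probability at least $1/2$.

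A *region* consists of $g$ independent blocks in the same state $b$, together with one depot for each $v\in R$. A depot is a retailer with zero demand and free links to the $g$ copies of $v$. Let $D$ be the expected total demand of the region, which does not depend on $b$. Let $s_b$ be its expected sales under $y^0$. Then $s_1-s_0\ge g\gamma n/2$.

Under the coordinatewise maximum of $y$ and $y^0$, expected sales are at most $\min\{s_b+Y_+,D\}$. Raising $y$ to that maximum adds at least $Y_-/2$ expected sales, because an inactive left retailer can be served only from its own stock. Hence the expected profit of the region under $y$ is at most

$$p\min\{s_b+Y_+,D\}-\tfrac p2\big(g|L|+Y_+\big)=W_b-\tfrac p2\big|Y_+-(D-s_b)\big|,\tag{4}$$

where $W_b=\tfrac p2(D+s_b-g|L|)$.

A region that knows $b$ can nearly attain $W_b$. Fix a maximum matching for each $X$, and let $\ell_v$ be the probability that $v\in R$ is active and unmatched. In addition to $y^0$, stock $g\ell_v$ units at depot $v$. This adds $D-s_b$ units in total. The residual demand at each depot is binomial, and its expected unserved part is at most $\sqrt g/4$. The profit is therefore at least $W_b-pn\sqrt g/4$.

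By (4), for any fixed $y$, the shortfalls from optimal profit in the two states sum to at least

$$\tfrac p2(s_1-s_0)-\tfrac12pn\sqrt g\ \ge\ \tfrac18pg\gamma n.$$

Let the game consist of two independent regions $\mathcal A$ and $\mathcal B$ in the same state. For any contract, the four excesses, of two coalitions in two states, sum to at least $pg\gamma n/4$. One of them is at least $pg\gamma n/16$. The game has at most $2(g+1)n\le 4gn$ retailers.

In both constructions, added isolated retailers can be placed in $\mathcal A$ without affecting the bounds on the excess. $\square$

### 4.2 Composition

The first operation multiplies resistances, at the expense of the gap.

**Lemma 1.** *Suppose two pairs have sizes $n_i$, degrees $\Delta_i$, resistances $r_i$ and gaps $\gamma_i$, for $i=1,2$. Let $g=\lceil64/(\gamma_1\gamma_2)^2\rceil$. There is a pair with resistance $r_1r_2$, gap $\gamma_1\gamma_2/4$, size at most $2gn_1n_2$ and degree at most $\Delta_2+2g(\Delta_1+1)$.*

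**Proof.** Call the first pair *outer* and the second *inner*.

*Construction.* A *cell* contains $g$ independent copies of the inner pair in a common state. Their left vertices, $m\le gn_2$ in all, are its *ports*. Let $a$ be the expected number of active ports, which is the same in both states.

Let $\varphi$ be the number of active ports left free by maximum matchings in the copies, and let $\bar\varphi_b$ be its mean in state $b$. Put $\beta=\sqrt g\,n_2$. Since $\varphi$ is a sum of $g$ independent variables in $[0,n_2]$,

$$\bar\varphi_0-\bar\varphi_1\ge g\gamma_2n_2,\qquad\mathbb E_b|\varphi-\bar\varphi_b|\le\beta.\tag{5}$$

A *connector* is a bipartite graph on $m+m$ vertices, of degree at most $2g$, with an edge between any two sets of more than $m/\sqrt g$ vertices on opposite sides. The union of $2g$ independent random perfect matchings fails to be a connector with probability at most $4^me^{-2m}<1$. In a connector, a maximal matching between sets $A$ and $A'$ has size at least $\min\{|A|,|A'|\}-\beta$.

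Add to each cell $\sigma=\lfloor\bar\varphi_1\rfloor$ *sinks*, which are always active. Join them to the ports by a connector with $m-\sigma$ vertices deleted from one side.

Now replace each outer vertex by a cell. For each outer edge, join the ports of its two cells by a connector. The graph is bipartite, with the sides of a cell reversed when its outer vertex is on the right. The size and degree bounds follow.

To sample state $b$, draw the outer set $X$ in state $b$. Then draw the cells independently, using state $0$ for vertices in $X$ and state $1$ for the others.

*Resistance.* Consider a set of fewer than $r_1r_2$ vertices. Fewer than $r_1$ cells contain $r_2$ or more of them. In every other cell, the law of the observed vertices does not depend on the state of the cell. The joint law thus depends on fewer than $r_1$ outer vertices, and is the same for $b=0$ and $b=1$.

*Gap.* Let $h=\bar\varphi_0-\sigma\ge g\gamma_2n_2$. Write $\nu$ for the outer matching number and $\nu'$ for the new one. We claim that

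$$-4\beta n_1\le\mathbb E[\nu'\mid X]-\big(an_1-h|X|+h\nu\big)\le0.\tag{6}$$

For the upper bound, take a minimum vertex cover of the active outer graph. In each cell whose outer vertex is inactive or lies in this cover, select all active ports. This has expected cost $a$. In each of the remaining $|X|-\nu$ cells, select the sinks and minimum covers of the copies. This has expected cost $a-h$. The selected vertices cover all active edges.

For the lower bound, first take maximum matchings within the copies. Then match free ports to sinks maximally. By (5), the second step adds at least $\sigma-2\beta$ edges per cell in expectation. So far a cell in state $1$ contributes at least $a-3\beta$, and a cell in state $0$ at least $a-h-2\beta$.

Finally, use the connector of each edge $uv$ in a maximum outer matching. It adds at least $\min\{\varphi_u,\varphi_v\}-\sigma-\beta$ edges. By (5), this has expectation at least $h-2\beta$. Since $\nu\le n_1/2$, we obtain (6).

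The value $\mathbb E|X|$ is the same in both states. Therefore

$$\mathbb E_1\nu'-\mathbb E_0\nu'\ge h\gamma_1n_1-4\beta n_1\ge n_1n_2\big(g\gamma_1\gamma_2-4\sqrt g\big)\ge\tfrac12gn_1n_2\gamma_1\gamma_2.$$

Dividing by the size gives the stated gap. $\square$

### 4.3 Amplification

We next restore the gap with no loss of resistance. A product construction makes the gap large relative to the number of active vertices, but it leaves very few vertices active. The following lemma repairs that defect.

**Lemma 2.** *Suppose a pair has size $n$, degree $\Delta$ and density $\rho>0$, and let $T=\lceil1/(2\rho)\rceil$. There is a pair with the same resistance, size $2n^T$ and degree at most $T\Delta$, in which both ratios $\mathbb E_b\nu/\mathrm{size}$ are multiplied by one common factor of at least $1/(8\rho)$.*

**Proof.** Each side of the new graph is a copy of $V^T$. Join a left tuple $u$ to a right tuple $v$ if they differ in exactly one coordinate $i$, with $u_i\in L$, $v_i\in R$ and $u_iv_i$ an edge of $G$.

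Draw $X^1,\dots,X^T$ independently in the given state. Call coordinate $i$ of a tuple active if its entry lies in $X^i$. A left tuple is active if it has exactly one active coordinate and that entry lies in $L$. A right tuple is active if it has exactly one active coordinate and that entry lies in $R$. Fewer than $r$ tuples involve fewer than $r$ vertices in each sample, so resistance is preserved.

Suppose active tuples $u$ and $v$ are adjacent and differ in coordinate $i$. The active coordinate of $u$ must be $i$, since otherwise $v$ would have an active entry in $L$. All other coordinates are then inactive, so the active coordinate of $v$ is also $i$.

The active graph is thus a disjoint union of copies of the graphs $G[X^i]$. There is one copy for each $i$ and each choice of inactive entries in the other coordinates. By independence,

$$\mathbb E_b\nu'=T\big(n(1-\rho)\big)^{T-1}\,\mathbb E_b\nu.$$

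The common factor is $T(1-\rho)^{T-1}/2$. It is at least $1/(8\rho)$ because $(T-1)\rho\le1/2$. $\square$

**Lemma 3.** *For $\gamma>0$ and $0<\eta\le1/4$ there is a constant $C(\gamma,\eta)$ with the following property. Every pair of size $n$ and gap $\gamma$ yields a pair with the same resistance and size $n'\le n^{C(\gamma,\eta)}$, such that*

$$\mathbb E_1\nu\ge\frac{1-\eta}{16}\,n',\qquad\mathbb E_0\nu\le\eta n',\qquad\mathbb E_1\nu-\mathbb E_0\nu\ge\frac{n'}{32}.$$

**Proof.** Take the disjoint union of $G$ and its mirror image, and use the same active set in both. Each side now has $n$ vertices, and the two sides always have equally many active vertices. Their expected number on one side is $a=\rho n$, where $\rho\ge2\gamma$. In this doubled graph put $\mu_b=\mathbb E_b\nu/a$. Then $\mu_1-\mu_0\ge2\gamma$.

Let $t=\lceil2\gamma^{-2}\log(2/\eta)\rceil$. Form a graph whose sides are the $t$-tuples of left vertices and the $t$-tuples of right vertices. Join two tuples if at least $(\mu_0+\gamma)t$ of their coordinate pairs are edges. Draw $t$ independent samples in the given state. A tuple is active if, for each $i$, its $i$th entry is active in sample $i$. This pair has the same resistance, size $2n^t$ and density $\rho^t$.

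In state $1$, extend a maximum matching of each sample to a bijection between its active left and active right vertices. The product of these bijections pairs up the active tuples. By independence, the expected number of these pairs with at least $(\mu_0+\gamma)t$ matched coordinates is

$$a^t\,\Pr\big[\mathrm{Bin}(t,\mu_1)\ge(\mu_0+\gamma)t\big]\ge(1-e^{-2\gamma^2t})a^t\ge(1-\eta)a^t,$$

using Hoeffding's inequality. These pairs form a matching.

In state $0$, choose a minimum vertex cover in each sample. Let $\mu_La$ and $\mu_Ra$ be the expected sizes of its left and right parts, so that $\mu_L+\mu_R=\mu_0$. Select the active left tuples with at least $(\mu_L+\gamma/2)t$ entries in the covers. Select the active right tuples with at least $(\mu_R+\gamma/2)t$ such entries.

The ends of an active edge have at least $(\mu_0+\gamma)t$ such entries between them, so one end is selected. By the same binomial calculation, the expected number of selected tuples is at most $2e^{-\gamma^2t/2}a^t\le\eta a^t$.

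The two ratios $\mathbb E_b\nu/\mathrm{size}$ are now at least $(1-\eta)\rho^t/2$ and at most $\eta\rho^t/2$. Apply Lemma 2. The first and third claimed inequalities follow at once. The second follows from $\mathbb E_0\nu\le\frac{\eta}{1-\eta}\mathbb E_1\nu$ and $\nu\le n'/2$. Finally, $n'=2(2n^t)^T$ with $T\le\lceil(2\gamma)^{-t}\rceil$, and $n\ge2$. $\square$

## 5 Instability under High-Order Marginals

### 5.1 The Threshold in Terms of the Degree

**Lemma 4.** *For every integer $r\ge4$ there is a pair with resistance $r$, gap $2^{-15}$ and degree at most $r^8$.*

**Proof.** For $1\le j\le r$, let $\omega_j=\prod_{i\ne j}i^4/(i^4-j^4)$, where $i$ ranges over $1,\dots,r$. Lagrange interpolation gives

$$q(0)=\sum_j\omega_j\,q(j^4)\quad\text{for every polynomial }q\text{ of degree less than }r.\tag{7}$$

We have

$$|\omega_j|=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2\cdot576}{j^6},$$

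by keeping three factors with $i\le4$. Hence $\sum_jj^4|\omega_j|<1900$. Let $\omega_j^+$ and $\omega_j^-$ be the positive and negative parts, and put $\Omega=\sum_j\omega_j^+=1+\sum_j\omega_j^-$.

Take a star with $r^4$ leaves and a centre that is always active. In state $1$, the number of active leaves is $j^4$ with probability $\omega_j^+/\Omega$. In state $0$, it is $j^4$ with probability $\omega_j^-/\Omega$, and zero with probability $1/\Omega$. Given their number, the active leaves are chosen uniformly.

The probability of any pattern on fewer than $r$ leaves is a polynomial of degree less than $r$ in that number. So (7) gives resistance $r$. Moreover,

$$\frac{\mathbb E_1\nu-\mathbb E_0\nu}{\mathbb E|X|}\ge\frac{1/\Omega}{1+1900/\Omega}\ge\frac1{3800}.$$

Apply Lemma 2, in which $T\le r^4$. The resulting gap is at least $1/30400>2^{-15}$. $\square$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $\Delta\ge C^K$ and $2\le k\le\Delta^K$ be integers. For each $i\in\{1,2\}$, some game with marginals of order $k$ on a network of degree at most $\Delta$ has $\epsilon_i\ge C^{-K}$.*

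**Proof.** Take the pair of Lemma 4 with $r=\lfloor\Delta^{1/16}\rfloor$. Compose $\ell=20K$ copies of it by Lemma 1, always using the pair built so far as the inner pair. By induction, the result has resistance $r^\ell$, gap $2^{-17\ell}$ and degree at most $2^{O(\ell)}r^8$.

For large $C$ we have $r\ge\max\{4,\Delta^{1/19}\}$, so $r^\ell>\Delta^K$. Proposition 2 gives games with $\epsilon_i\ge2^{-17\ell}/64$ and degree at most $2^{O(K)}\sqrt\Delta$. Both claims follow when $C$ is large enough. $\square$

**Corollary 1.** *Let $\epsilon_i(\Delta,k)$ be the supremum of $\epsilon_i$ over games of any size with degree at most $\Delta$ and marginals of order $k\ge2$. Along any sequence with $\Delta\to\infty$,*

$$\epsilon_i(\Delta,k)\to0\quad\Longleftrightarrow\quad\frac{\log k}{\log\Delta}\to\infty.$$

**Proof.** Sufficiency is Theorem 1. If the ratio does not tend to infinity, then $k\le\Delta^K$ along a subsequence for some fixed $K$, and Theorem 2 applies. $\square$

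### 5.2 A Bound in Terms of the Number of Retailers

**Theorem 3.** *There are absolute constants $\alpha,\epsilon_0>0$ with the following property. For all sufficiently large $N$, all $2\le k\le2^{(\log N)^\alpha}$ and each $i\in\{1,2\}$, some game with $N$ retailers and marginals of order $k$ has $\epsilon_i\ge\epsilon_0$. All its demands lie in $\{0,1\}$, all its links are free, and $c=p/2$.*

**Proof.** Start with a single edge. In state $1$, both ends or neither are active, with equal probability. In state $0$, one uniformly chosen end is active. This pair has size $2$, resistance $2$ and gap $1/4$.

Suppose we have a pair of size $n$, resistance $r$ and gap $1/32$. Composing it with itself by Lemma 1 gives resistance $r^2$, gap $2^{-12}$ and size $O(n^2)$. Lemma 3 with $\eta=1/4$ restores the gap to $1/32$. The size is now at most $n^{C_0}$ for an absolute constant $C_0>2$. After $j$ rounds we have a pair with

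$$\text{gap }1/32,\qquad\text{resistance }2^{2^j},\qquad\text{size at most }2^{C_0^j}.\tag{8}$$

Let $g=16\cdot32^2$, and choose the largest $j$ with $2^{C_0^j}\le N/(4g)$. Then

$$2^j\ge\tfrac12\big(\log_2(N/(4g))\big)^{1/\log_2C_0}.$$

For any fixed $\alpha<1/\log_2C_0$ and large $N$, the resistance exceeds $2^{(\log N)^\alpha}$. Take independent copies until the size lies between $N/(8g)$ and $N/(4g)$. Proposition 2, with isolated retailers added to reach $N$, completes the proof. $\square$

### 5.3 A Consequence for Monotonicity Testing

Let a partial order on $n$ elements be known, and let a Boolean function on it be available through queries. Its distance to monotonicity is the least fraction of values that must be changed to make it monotone. The superpolylogarithmic lower bound of [11], and that of [20] for real-valued functions, concern non-adaptive testers. For adaptive algorithms and constant distance parameters, the published Boolean lower bounds known to us are at most polylogarithmic in $n$; see [11, 12].

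**Corollary 2.** *There is $\alpha>0$ such that, for every fixed $0<\eta<1/20$ and infinitely many $n$, some $n$-element poset has the following property. Distinguishing distance at most $\eta$ from distance at least $1/20$, with error probability at most $1/3$, requires $2^{(\log n)^\alpha}$ queries. This holds for adaptive randomized algorithms and for quantum algorithms.*

**Proof.** Given a pair, put $u<v$ for each edge with $u\in L$ and $v\in R$. Let the function equal $1$ on active left vertices and on inactive right vertices, and $0$ elsewhere. The violated relations are the active edges. The distance is therefore the size of a minimum cover divided by $n$, that is, $\nu/n$.

Apply Lemma 3 with parameter $\eta/2$ to the pairs in (8), and take a large constant number of independent copies. By Chebyshev's inequality, the distance is at most $\eta$ in state $0$ and at least $1/20$ in state $1$, each with probability at least $0.9$. These steps raise the size only to a constant power. For a fixed $\alpha<1/\log_2C_0$ and large $j$, the resistance $r$ thus exceeds $2\cdot2^{(\log n)^\alpha}$.

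A correct tester accepts with probability at least $0.6$ in state $0$ and at most $0.4$ in state $1$. With $s$ queries, its acceptance probability is a polynomial of degree at most $2s$ in the input bits [2]. Hence $2s\ge r$. $\square$

## 6 Conclusion

With bounded demands, marginals of a fixed order make a single inventory pool nearly stable, whatever its size. On networks of growing degree, worst-case instability vanishes exactly when the order of the known marginals grows faster than every power of the degree. Without a degree bound, order $2^{(\log N)^\alpha}$ is still insufficient. These statements hold both for the profit shares of Doan and Nguyen and for arbitrary contracts facing informed coalitions.

Three questions remain. For $k=\Delta^K$ and large $\Delta$, the worst-case instability lies between $C^{-K}$ and $80/K$, and we do not know the true rate. Our exponent $\alpha$ is very small, and we do not know whether an order polynomial in $N$ can be necessary for constant accuracy. Finally, Theorem 1 shows that good shares exist but does not give an efficient way to compute them.
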